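# Distribution of the Critical Regularization Parameters in One-Dimensional Total Variation Denoising of I.I.D. Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-dimensional total variation (TV) denoising of $n$ samples changes shape at no more than $n-1$ critical values of the regularization parameter $\lambda$. We determine how these values are distributed when the samples are independent copies of an atomless random variable $\xi$. (1) For every such noise, their empirical distribution converges to a limit given by an exact formula in two gambler's ruin probabilities. (2) If $\xi$ has finite variance $\sigma^2$, the tail of this limit is asymptotic to $\pi^2\sigma^2/(12\lambda^2)$ if and only if $P(|\xi|>x)=o(1/(x^2\log x))$. In that case the $k$-th largest critical value is asymptotic in probability to $\pi\sigma\sqrt{n/(12k)}$ for $1\ll k\ll n$. (3) Under the same conditions, and for $1\ll\lambda\ll\sqrt n$, the proportion of flat regions that are staircase steps tends to $2/3-1/\pi^2$. (4) For symmetric noise with a regularly varying tail of exponent $\alpha\in(0,2)$, we find a different tail law, whose constant has a transition at $\alpha=1$.

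## 1. Introduction.

### 1.1. The Model and Its Critical λ's.

Given data $\xi_1,\dots,\xi_n$, the discrete model of Rudin, Osher and Fatemi [14] returns the minimizer $u(\lambda)$ of

$$\frac12\sum_{i=1}^n(u_i-\xi_i)^2+\lambda\sum_{i=1}^{n-1}|u_{i+1}-u_i|.\tag{1.1}$$

Yip and Park [21] showed that neighboring entries never separate once they have merged; see also [5]. The mergers occur at critical values $\hat\lambda^{(1)}<\hat\lambda^{(2)}<\cdots$, of which there are at most $n-1$. Between two of them, $u(\lambda)$ moves with a velocity that depends only on the signs of its jumps, and after the last one it is constant. In the experiments of [21, Fig. 5.3], the critical values produced by noise crowd near zero and then spread out. We ask what law they follow.

The closest earlier work concerns the taut string, whose slope is $u(\lambda)$. Lifshits and Setterqvist [8] proved that the Brownian taut string has a limiting energy per unit length. Schertzer [15] found its renewal structure, and Lifshits and Siuniaev [9] treated the energy for random walks. Lifshits and Podchishchailov [7] computed the limiting distribution of the Brownian slope, and with it the energy $\pi^2/(6w^2)$ in a strip of width $w$. In statistics, conditional laws of individual critical values under Gaussian noise are used for testing [19], and the effect of staircases on change-point detection is studied in [13]. See also [22] for distributional limits of the TV estimator.

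For Gaussian noise, Stein's identity [20] relates the expected number of jumps to the energy, so our constant $\pi^2/12$ can be anticipated from [7] in that case. For other noise this identity is unavailable. Nor does an invariance principle settle the matter: we shall see that two noises with the same Brownian limit can have very different numbers of large critical values.

### 1.2. Objectives.

Throughout, the $\xi_i$ are independent copies of a random variable $\xi$ without atoms. Thus we study a constant signal corrupted by noise.

Almost surely there are exactly $n-1$ critical values. Indeed, data with fewer lie in the span of the constants and at most $n-2$ velocities from a finite list, and a proper subspace has probability zero. Hence the number $N_n(\lambda)$ of critical values exceeding $\lambda$ equals the number of jumps of $u(\lambda)$.

#### 1.2.1. The Limit Law.

Put $w=2\lambda$. For $v\in\mathbb R$, consider the random walk $S^v_l=\sum_{k=1}^l(v-\xi_k)$ and the probabilities

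$$\begin{aligned}A(v)&=P\big(S^v\text{ enters }[w,\infty)\text{ before }(-\infty,0)\big),\\ B(v)&=P\big(S^v\text{ enters }(-\infty,-w]\text{ before }(0,\infty)\big).\end{aligned}$$

Without any moment assumption, we prove that $N_n(\lambda)/n$ converges to

$$\nu(\lambda)=2\int_{\mathbb R}B(v)\,dA(v).\tag{1.2}$$

#### 1.2.2. The Largest Critical λ's.

Suppose that $\xi$ has finite variance $\sigma^2$. We show that $\nu(\lambda)\sim\pi^2\sigma^2/(12\lambda^2)$ exactly when

$$x^2\log x\;P(|\xi|>x)\to0\qquad(x\to\infty).\tag{1.3}$$

This condition holds if $E\,\xi^2\log(2+|\xi|)<\infty$, but finite variance does not imply it. Under (1.3), the critical values obey an analogue of Weyl's law for eigenvalues: in probability,

$$\hat\lambda^{(n-k)}\sim\pi\sigma\sqrt{\frac n{12k}}\qquad(k\to\infty,\ k/n\to0).$$

#### 1.2.3. Staircasing.

A *region* is a maximal interval on which the solution is constant. A region with two neighbors is either an *extremum* or a *step* of a monotone staircase. In the raw noise one third of the regions are steps. For finite variance and under (1.3), we show that denoising with $1\ll\lambda\ll\sqrt n$ raises this proportion to $2/3-1/\pi^2\approx0.565$. For symmetric noise with a regularly varying tail of exponent $\alpha\in(0,2)$, the steps outnumber the extrema by a logarithmic factor, and we compute the resulting asymptotics of $\nu$.

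Section 2 derives (1.2). Sections 3 and 4 count jumps and extrema for finite variance, and §5 transfers the counts to finite samples. Heavy tails are treated in §6, and §7 lists open questions.

## 2. Construction of the Limit Law.

### 2.1. Reduction to Clipped Random Walks.

We use the dynamic programming recursion of Johnson [6]. Write $[x]=\min(\max(x,0),w)$. Starting from $W_0=\tilde W_{n+1}=\lambda$, define

$$W_i(v)=[W_{i-1}(v)+v-\xi_i],\qquad\tilde W_i(v)=[\tilde W_{i+1}(v)+v-\xi_i].\tag{2.1}$$

The expressions inside the brackets are continuous and strictly increasing in $v$. Hence there are $a_i<b_i$ such that $W_i(v)=0$ exactly for $v\le a_i$, and $W_i(v)=w$ exactly for $v\ge b_i$. Define $\tilde a_i,\tilde b_i$ in the same way.

**Lemma 2.1.** *Let $u=u(\lambda)$.*

*(i) We have $u_i<u_{i+1}$ if and only if $b_i<\tilde a_{i+1}$, and then $(u_i,u_{i+1})=(b_i,\tilde a_{i+1})$. We have $u_i>u_{i+1}$ if and only if $a_i>\tilde b_{i+1}$, and then $(u_i,u_{i+1})=(a_i,\tilde b_{i+1})$.*

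*(ii) Let $i\ge1$, $j=i+\ell+1\le n$ and $s_l=\sum_{k=1}^l(v-\xi_{i+k})$. The interval $\{i+1,\dots,i+\ell\}$ is a region at level $v$ of a given type exactly under the following conditions.*

| Type | Outside | $s_\ell$ | $s_1,\dots,s_\ell$ lie in |
|---|---|---|---|
| minimum | $a_i>v,\ \tilde a_j>v$ | $w$ | $[0,w]$ |
| maximum | $b_i<v,\ \tilde b_j<v$ | $-w$ | $[-w,0]$ |
| ascending step | $b_i<v<\tilde a_j$ | $0$ | $[-w,0]$ |
| descending step | $a_i>v>\tilde b_j$ | $0$ | $[0,w]$ |

*(iii) For every interval $I$, $|\sum_{i\in I}(u_i-\xi_i)|\le w$.*

*Proof.* Put $J_0=0$ and

$$J_i(v)=\min_y\{J_{i-1}(y)+\tfrac12(y-\xi_i)^2+\lambda|v-y|\}.$$

This is the least cost of the first $i$ entries given $u_{i+1}=v$. By induction, $J_i$ is convex with derivative $W_i-\lambda$, and the minimum is attained at the projection of $v$ onto $[a_i,b_i]$. Thus $u_i$ is the projection of $u_{i+1}$ onto $[a_i,b_i]$. Symmetrically, $u_{i+1}$ is the projection of $u_i$ onto $[\tilde a_{i+1},\tilde b_{i+1}]$. This proves (i).

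For (ii), eliminate the entries outside the interval using $J_i$ and its mirror image. The optimality conditions of the remaining strictly convex problem say that its solution is the constant $v$ if and only if

$$W_i(v)+s_l\in[0,w]\quad(0<l<\ell),\qquad W_i(v)+s_\ell+\tilde W_j(v)=w.\tag{2.2}$$

When this holds, $u_i>v$ is equivalent to $a_i>v$, which gives $W_i(v)=0$. Likewise, $u_i<v$ is equivalent to $b_i<v$, which gives $W_i(v)=w$. The same applies at $j$, and the table follows.

Finally, the optimality conditions for (1.1) place all partial sums of $u-\xi$ in $[-\lambda,\lambda]$. This gives (iii). ∎

### 2.2. The Stationary Solution.

Extend the noise to all of $\mathbb Z$, and fix $v_0$ with $0<P(\xi<v_0)<1$. Call an interval *resetting* if the sum of $v_0-\xi_k$ is at least $w$ on one of its subintervals and at most $-w$ on another. The probability that an interval is not resetting decays geometrically with its length.

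Across a resetting interval, (2.1) forgets its initial value simultaneously for all $v$. For $v\ge v_0$, the lowest trajectory hits $w$ during the first subinterval, and all trajectories then coincide by monotonicity. For $v\le v_0$, the highest trajectory hits $0$ during the second.

Consequently $W_i$ and $\tilde W_i$ almost surely stop changing as both ends of the sample recede. So does $u_i$, by (2.2) with $\ell=1$. Denote its limit by $U_i(\lambda)$. The sequence $U$ is stationary and ergodic, and it satisfies Lemma 2.1. Unless stated otherwise, $W_i,a_i,b_i$ and their mirror images now denote the stationary versions. For fixed $v$, the sequence $W_i(v)$ is a Markov chain.

Let $\tau_+$ be the first time that $S^v$ is at least $w$ above its running minimum. Let $\tau_-$ be the first time that it is at least $w$ below its running maximum. In the next lemma, (i) is Siegmund's duality [16], and (iii) uses a discrete form of the renewal structure of Neveu and Pitman [10].

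**Lemma 2.2.** *(i) $P(b_i\le v)=A(v)$ and $P(a_i\ge v)=B(v)$. Both functions are jointly continuous in $v$ and $w>0$.*

*(ii) Every jump position of the finite-sample solution $u(\lambda)$ is a jump position of $U(\lambda/2)$.*

*(iii) With the convention $1/\infty=0$,*

$$\Phi(v):=A(v)B(v)=P(U_0<v<U_1)=\frac1{E\tau_++E\tau_-}.\tag{2.3}$$

*Proof.* For $0<y\le w$, the inequality $W_i\ge y$ is equivalent to $W_{i-1}\ge y-(v-\xi_i)$. Iterate this from $y=w$. We find that $W_i(v)=w$ if and only if the backward walk $\sum_{k=0}^{l-1}(v-\xi_{i-k})$ enters $[w,\infty)$ before $(-\infty,0)$. The event $W_i(v)=0$ is symmetric. Continuity holds because the exit time is finite and the walk almost surely never lands on $0$ or $\pm w$. This proves (i).

In a finite sample, the iteration may stop at $W_0=w/2$. In either case, $W_i(v)=w$ forces the backward walk to reach $w/2$ before becoming negative. Together with the symmetric statement, this shows that the finite-sample interval $[a_i,b_i]$ at $\lambda$ contains the stationary one at $\lambda/2$. The same holds for the mirror images, so (ii) follows from Lemma 2.1(i).

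Since $b_0$ and $\tilde a_1$ are independent, $P(U_0<v<U_1)=A(v)B(v)$. The passage times of $W(v)$ from $0$ to $w$ and back are distributed as $\tau_+$ and $\tau_-$. Each round trip contains exactly one time at which $W=0$ and the next visit to $\{0,w\}$ is at $w$. This event has probability $B(v)A(v)$, so the ergodic and renewal theorems give (2.3). If the increments have only one sign, all terms of (2.3) vanish. ∎

### 2.3. Empirical Distribution of the Critical λ's.

**Theorem 2.3.** *For every atomless noise law, $1-\nu$ is a continuous distribution function on $(0,\infty)$, and almost surely*

$$\sup_{\lambda>0}\Big|\frac{N_n(\lambda)}n-\nu(\lambda)\Big|\to0.$$

*Proof.* Lemmas 2.1 and 2.2 give $P(U_0\ne U_1)=2P(b_0<\tilde a_1)=\nu(\lambda)$. Fix $\lambda$. By the Borel–Cantelli lemma, the first and last $\lceil\sqrt n\rceil$ indices form resetting intervals for all large $n$. Between them, $u$ and $U$ have the same jumps. The ergodic theorem yields $N_n(\lambda)/n\to\nu(\lambda)$.

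The function $\nu$ is continuous by Lemma 2.2(i). As $w\to0$, we have $A\to F$ and $B\to1-F$, where $F$ is the distribution function of $\xi$. Hence $\nu(0+)=1$.

As $w\to\infty$, the backward-walk description shows that $b_0$ increases and $\tilde a_1$ decreases. Their limits $b,a$ are independent. By (2.3), $P(b\le v)P(a\ge v)=0$ for every real $v$. Rational values of $v$ exclude $b<a$, and the same identity excludes a common atom. Thus $P(b\le a)=0$ and $\nu(\infty)=0$. Monotonicity in $\lambda$ now makes the convergence uniform. ∎

Lemma 2.1(i) also gives the intensity of the levels of the regions:

$$\mu(dv):=P(U_0\ne U_1,\ U_0\in dv)=B\,dA-A\,dB.\tag{2.4}$$

Its total mass is $\nu(\lambda)$. This is positive because $\Phi(v_0)>0$, so all regions of $U$ are finite.

### 2.4. Counting Steps and Extrema.

Let $m(\lambda)$ be the probability that an extremum of $U$ ends at $0$. Write $\bar\xi_\ell$ for the mean of $\xi_1,\dots,\xi_\ell$. Let $R_\ell$ be the maximum minus the minimum of the bridge

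$$\beta_l=\sum_{k=1}^l(\bar\xi_\ell-\xi_k),\qquad0\le l\le\ell.$$

**Lemma 2.4.** *For every atomless noise law,*

$$\nu(\lambda)=m(\lambda)+2\sum_{\ell\ge1}\frac1\ell E\big[\Phi(\bar\xi_\ell);\,R_\ell\le w\big].\tag{2.5}$$

*Proof.* The data to the left of, inside, and to the right of $\{1,\dots,\ell\}$ are independent. By Lemma 2.1(ii), this interval is a descending step with probability

$$E[\Phi(\bar\xi_\ell);\ 0\le\beta_l\le w\text{ for all }l].$$

We apply Spitzer's cyclic argument [18], as is done for concave majorants in [1]. Cyclic shifts of the data preserve $\bar\xi_\ell$ and $R_\ell$, and almost surely exactly one shift makes the bridge nonnegative. This gives the factor $1/\ell$. Ascending steps contribute equally. ∎

For extrema we use the minimality of the taut string [3], in a form related to the stability of mode counts in [2]. Let $Z(g)$ be the greatest length of a subsequence of $g$ that strictly rises and falls in turn. For a finite interval $I$, define

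$$Z_I(w)=\min\Big\{Z(g):g\in\mathbb R^I,\ \Big|\sum_{i\in I'}(g_i-\xi_i)\Big|\le w\text{ for all intervals }I'\subset I\Big\}.$$

This depends only on the data in $I$. Next, scan $I$ from the left, adding up the $\xi_i$ and restarting the sum whenever its modulus reaches $w/2$. Let $\kappa_I$ be the number of restarts.

**Lemma 2.5.** *For both $u$ and $U$, the number of extrema ending in $I$ differs from $Z_I$ by at most $2$, and any level is crossed at most $Z_I+1$ times within $I$. Moreover,*

$$Z_I\le2\kappa_I+1,\qquad\big|EZ_I-|I|\,m(\lambda)\big|\le2.\tag{2.6}$$

*Proof.* Let $M$ be the number of extrema contained in $I$, and let $g$ be admissible. On a maximum, $\sum(u_i-\xi_i)=-w$, so $g_i\ge u_i$ at some index of that region. On a minimum, $g_i\le u_i$ at some index. These indices give an alternating subsequence, so $M\le Z_I$.

Conversely, $u|_I$ is admissible by Lemma 2.1(iii), and $Z(u|_I)\le M+2$. The number of extrema ending in $I$ is $M$ or $M+1$, and a level is crossed at most $Z(u|_I)-1$ times. This proves every claim except the bound by $\kappa_I$.

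For that bound, let $g$ equal the accumulated sum at each restart and zero elsewhere. Then $g$ is admissible and has $\kappa_I$ nonzero entries. ∎

## 3. The Tail of the Limit Law for Finite Variance.

In §§3–5 the variance is finite. By translation and scaling, the proofs may assume $E\xi=0$ and $\sigma=1$, and we take $v_0=0$. Constants $c,C>0$ may depend on the noise law.

Let $H_+$ and $H_-$ be the mean sizes of the first ascending and descending ladder heights of $S^0$. For a centered atomless walk of unit variance they are finite and satisfy $H_+H_-=1/2$ [4, §XVIII.5]. Put

$$\psi(t)=\frac t{1-e^{-2t}}=\frac{te^t}{2\sinh t},\qquad\psi(0)=\frac12.$$

Estimates of the following kind are classical under exponential moments [17]. We give a proof that uses only the second moment.

**Lemma 3.1.** *As $w\to\infty$, locally uniformly in $t$,*

$$wA(t/w)\to\frac{\psi(t)}{H_+},\qquad wB(t/w)\to\frac{\psi(-t)}{H_-}.$$

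*Also, $A(v)\le C(v+1/w)$ for all $v\ge0$.*

*Proof.* Let $W$ have the stationary law, let $X=v-\xi$ be independent of it, and put $W'=[W+X]$. The amounts lost by clipping are

$$L_+=(W+X-w)_+,\qquad L_-=(-W-X)_+.$$

*Step 1. Bounds on the losses.* Stationarity gives $EL_+-EL_-=v$. Suppose $v\ge0$. The function $x\mapsto[x]^2+2w(x-w)_+$ is nondecreasing and at most $x^2$. Therefore

$$(w-W')^2+2wL_-\le(w-W+\xi)^2.$$

Taking expectations gives $EL_-\le1/(2w)$. Together with the symmetric argument for $v\le0$, this yields

$$EL_\pm\le|v|+1/(2w).\tag{3.1}$$

For $v\ge0$ we have $EL_+\ge A(v)E(-\xi)_+$, which proves the last assertion.

*Step 2. Uniform integrability.* From now on $v=t/w$, and constants may depend on $t$. For $y\ge1$, choose a convex $g$ with $g''=\mathbf 1_{[w-2y,\,w+y]}$ and $0\le g'\le3y$. Since $Eg(W')=Eg(W)$,

$$E[g(W+X)-g(W)-g'(W)X]\le3y(EL_++|v|).$$

The integrand is nonnegative, and it is at least $\frac12\min(X^2,1)$ when $W\ge w-y$. Hence $P(W\ge w-y)\le Cy/w$. Likewise $P(W\le y)\le Cy/w$. Conditioning on $X$, we obtain for $K\ge1$

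$$E[L_\pm;\,L_\pm>K]\le\frac CwE[X^2;\,|X|>K].\tag{3.2}$$

*Step 3. The mean loss.* Choose a smooth $g$, with bounded derivatives of orders one to three, such that $g'(0)=0$ and $tg'+\frac12g''=1$ on $[0,1]$. Then $g'(1)=1/\psi(t)$. Taylor's formula and dominated convergence give

$$E\Big[g\Big(\frac{W+X}w\Big)-g\Big(\frac Ww\Big)\Big]=\frac{1+o(1)}{w^2}.$$

By stationarity we may replace $g(W/w)$ by $g(W'/w)$. The left side then equals $g'(1)EL_+/w$, with an error of at most

$$C\sum_\pm E\min(L_\pm/w,\ L_\pm^2/w^2).$$

Splitting at $L_\pm=K$ and using (3.1) and (3.2) shows that this error is $o(w^{-2})$. Thus $wEL_+\to\psi(t)$.

*Step 4. The atom at $w$.* We have $KA(v)\ge EL_+-E[L_+;L_+>K]$, so $wA(v)$ stays bounded away from zero. By (3.2), the conditional laws of $L_+$ given $W'=w$ are therefore uniformly integrable.

By regeneration, this conditional law is that of the loss at the first return to $w$ of the chain started at $w$. As $w\to\infty$ and $v\to0$, that loss converges almost surely to the first ascending ladder height of $S^0$. Hence $EL_+/A(v)\to H_+$.

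The argument for $B$ is symmetric. Monotonicity in $t$ gives local uniformity. ∎

Levels much larger than $1/w$ need a separate estimate.

**Lemma 3.2.** *Let $\eta(w)=E\min(|\xi|/w,1)^3$. For $w\ge1$,*

$$\Phi(v)\le\frac3{4vw^3}+\eta(w)\quad(v>0),\qquad\Phi(v)\ge cP(\xi>w+1)\quad(0\le v\le1).$$

*Proof.* The depth of $S^v$ below its running maximum evolves by $D'=(D-v+\xi)_+$. Suppose $D<w$, and put $y=(D-v)_+$. Then

$$\min(D',w)^3\le\big(y+\min(\xi,w)\big)_+^3\le y^3+3y^2\xi+3y\xi^2+\min(\xi_+,w)^3.$$

Also $D^3\ge y^3+3vy^2$. The expected increment of $\min(D,w)^3$ is thus at most

$$3y-3vy^2+w^3\eta(w)\le\frac3{4v}+w^3\eta(w).$$

Optional stopping at $\tau_-$ and (2.3) give the upper bound.

For $0\le v\le1$, a single sample exceeding $w+1$ triggers $\tau_-$, so $E\tau_-\le1/P(\xi>w+1)$. The central limit theorem, applied to consecutive blocks, gives $E\tau_+\le Cw^2$. Since $P(\xi>w+1)\le w^{-2}$, the lower bound follows from (2.3). ∎

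**Theorem 3.3.** *Let $\xi$ be atomless with finite variance $\sigma^2$. Then*

$$\liminf_{\lambda\to\infty}\lambda^2\nu(\lambda)\ge\frac{\pi^2\sigma^2}{12},$$

*and $\lambda^2\nu(\lambda)\to\pi^2\sigma^2/12$ if and only if (1.3) holds.*

*Proof.* By (2.4) and Lemma 3.1, for fixed $t_1<t_2$,

$$w^2\mu\Big[\frac{t_1}w,\frac{t_2}w\Big]\to2\int_{t_1}^{t_2}\big(\psi(-t)\psi'(t)+\psi(t)\psi'(-t)\big)dt=\int_{t_1}^{t_2}\frac{t^2}{\sinh^2t}\,dt.\tag{3.3}$$

The last integral over $\mathbb R$ equals $\pi^2/3$. Since $w=2\lambda$, this proves the lower bound. It also shows that the asserted limit holds exactly when

$$\lim_{T\to\infty}\limsup_{w\to\infty}w^2\mu\{|v|>T/w\}=0.\tag{3.4}$$

We treat positive levels; negative levels follow on replacing $\xi$ by $-\xi$. Integration by parts gives

$$\mu(T/w,\infty)=\Phi(T/w)+2\int_{T/w}^\infty\Phi\,d\log A.\tag{3.5}$$

Assume (1.3). Then

$$\eta(w)=3w^{-3}\int_0^wx^2P(|\xi|>x)\,dx=o\Big(\frac1{w^2\log w}\Big).$$

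Put $G(t)=\log(A(t/w)/A(0))$ for $t\ge0$. Lemma 3.1 gives $0\le G(t)\le\log(C(1+t))$ and $G(\infty)\le\log(Cw)$. By Lemma 3.2, for $T\ge2$,

$$w^2\int_{T/w}^\infty\Phi\,d\log A\le\int_T^\infty\frac{dG(t)}t+w^2\eta(w)\log(Cw)\le\frac{C\log T}T+o(1).$$

The same lemma gives $w^2\Phi(T/w)\le1/T+o(1)$. This proves (3.4).

Conversely, $A(1)$ is at least the probability that $S^1$ never becomes negative, which is positive. Also $A(T/w)\le C(1+T)/w$. Restricting the integral in (3.5) to $[T/w,1]$, we get

$$\mu(T/w,\infty)\ge cP(\xi>w+1)\log\frac{cw}{1+T},\tag{3.6}$$

with $c$ independent of $T$. Hence (3.4) forces $w^2\log w\,P(\xi>w+1)\to0$. ∎

For example, put $x_j=e^{j^3}$. Let $\xi$ be symmetric, with mass $1/(j^2x_j^2)$ spread uniformly over $\{x_j\le|x|\le x_j+1\}$ for each $j\ge1$, and the remaining mass uniform on $[-1,1]$. Its variance is finite, yet (3.6) gives $\limsup\lambda^2\nu(\lambda)=\infty$.

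## 4. The Density of Extrema.

Unlike the jumps, the extrema need no condition beyond finite variance.

**Theorem 4.1.** *If $\xi$ is atomless with finite variance $\sigma^2$, then*

$$m(\lambda)\sim\frac{\pi^2+3}{36}\,\frac{\sigma^2}{\lambda^2}\qquad(\lambda\to\infty).$$

*Proof. Step 1. Gaussian noise.* Let $\mu_{\min}$ and $\mu_{\max}$ be the parts of $\mu$ contributed by minima and maxima. By Lemma 2.1(ii), a minimum on $\{1,\dots,\ell\}$ has level $\bar\xi_\ell+w/\ell$, and a maximum has level $\bar\xi_\ell-w/\ell$. The two constraints on the bridge are exchanged by $\beta\mapsto-\beta$.

For Gaussian noise the bridge is symmetric and independent of $\bar\xi_\ell$. At level $v$, the density of $\bar\xi_\ell-w/\ell$ is $e^{-2vw}$ times that of $\bar\xi_\ell+w/\ell$, whatever the value of $\ell$. Including the outside conditions and summing over $\ell$, we obtain

$$d\mu_{\max}=r\,d\mu_{\min},\qquad r(v)=e^{-2vw}\frac{A(v)^2}{B(v)^2}.$$

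Each component of $\{i:U_i<v\}$ ends with an upcrossing of $v$ and contains one more minimum than it does maxima. Therefore $d\Phi=d\mu_{\min}-d\mu_{\max}$. Wherever $r\ne1$, it follows that

$$d\mu_{\min}+d\mu_{\max}=\frac{1+r}{1-r}\,d\Phi.$$

Here $H_+=H_-$. By Lemma 3.1, locally uniformly,

$$r(t/w)\to e^{2t},\qquad w^2\Phi(t/w)\to\frac{t^2}{2\sinh^2t}.$$

The measures $w^2d\Phi$ have bounded total variation, since $|d\Phi|\le\mu$. We may thus pass to the limit on $\epsilon\le|t|\le T$. The remaining levels are negligible as $\epsilon\to0$ and $T\to\infty$, by (3.3) and (3.4). Consequently

$$w^2m(\lambda)\to-\int_{\mathbb R}\coth t\,\Big(\frac{t^2}{2\sinh^2t}\Big)'dt.$$

The integrand, including the minus sign, equals $t^2/(3\sinh^2t)+\Psi'(t)$, where

$$\Psi(t)=-\frac{t^2\cosh t}{3\sinh^3t}+\frac t{6\sinh^2t}+\frac{\coth t}6.$$

This function is smooth at $0$ and tends to $\pm1/6$ at $\pm\infty$. The limit is therefore $m_*=\pi^2/9+1/3$, as claimed.

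*Step 2. General noise.* Let $|I|=\lceil Tw^2\rceil$ with $T,w\ge1$. By Kolmogorov's inequality, each of the independent waiting times counted by $\kappa_I$ exceeds $w^2/8$ with probability at least $1/2$. Thus (2.6) gives

$$(EZ_I^2)^{1/2}\le CT.\tag{4.1}$$

Fix $T$ and $\epsilon\in(0,1)$. By Donsker's theorem, we can couple the noise on $I$ with Gaussian noise so that their partial sums differ by at most $\epsilon w/2$ with probability tending to one. On this event, the definition of $Z_I$ gives

$$Z_I^{\rm Gauss}((1+\epsilon)w)\le Z_I(w)\le Z_I^{\rm Gauss}((1-\epsilon)w).$$

By (4.1), the exceptional event contributes $o(1)$ to the expectations. Step 1 and (2.6) now place every limit point of $w^2m(\lambda)$ in

$$\Big[\frac{m_*}{(1+\epsilon)^2}-\frac4T,\ \frac{m_*}{(1-\epsilon)^2}+\frac4T\Big].$$

Let $T\to\infty$ and $\epsilon\to0$. ∎

## 5. The Largest Critical λ's of a Finite Sample.

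So far $n$ has tended to infinity before $\lambda$. We now let them grow together. Let $M_n(\lambda)$ be the number of extrema of $u(\lambda)$.

**Theorem 5.1.** *Let $\xi$ be atomless with finite variance $\sigma^2$. Suppose that $\lambda\to\infty$ and $\lambda^2/n\to0$. Then, in probability,*

$$\frac{\lambda^2M_n(\lambda)}{n\sigma^2}\to\frac{\pi^2+3}{36}.$$

*If (1.3) also holds, then, in probability,*

$$\frac{\lambda^2N_n(\lambda)}{n\sigma^2}\to\frac{\pi^2}{12}.$$

*Proof.* Cut the sample into windows of length $\lceil Tw^2\rceil$ and one shorter remainder. For fixed $T$, the number of windows tends to infinity.

*Extrema.* The variables $Z_I$ of the full windows are independent, with variances bounded by (4.1). The remainder contributes $O_P(1)$ extrema. Lemma 2.5 and Chebyshev's inequality give

$$|M_n-nm(\lambda)|\le\frac{4n}{Tw^2}+o_P(n/w^2).$$

Since $T$ is arbitrary, Theorem 4.1 proves the first claim.

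*Lower bound for jumps.* Fix $t_0<\dots<t_q$ and put $v_j=t_j/w$. Call a jump *marked* if it crosses one of $v_1,\dots,v_q$. The probability that $U$ has a marked jump at a given position is at least

$$2\sum_{j=1}^qB(v_j)\big(A(v_j)-A(v_{j-1})\big).$$

After multiplication by $w^2$, this converges to a Riemann–Stieltjes sum for $4\int\psi(-t)\,d\psi(t)=\pi^2/3$. Choose the grid so that the limit exceeds $\pi^2/3-\epsilon$.

Give each window two margins of length $\lceil\sqrt T\,w^2\rceil$. By the central limit theorem on consecutive blocks, a margin fails to be resetting with probability at most $Ce^{-c\sqrt T}$. Let $Y_I$ be the number of marked jumps between the margins if both are resetting, and zero otherwise.

Each $Y_I$ depends only on the data in $I$, and the jumps it counts are also jumps of $u$. By Lemma 2.5, a window has at most $q(Z_I+1)$ marked jumps. Hence the $Y_I$ are i.i.d. with bounded variance, and the Cauchy–Schwarz inequality gives

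$$\liminf EY_I\ge(T-2\sqrt T)(\pi^2/3-\epsilon)-CqTe^{-c\sqrt T}.$$

Take $T$ large and apply Chebyshev's inequality. With probability tending to one,

$$w^2N_n/n\ge\pi^2/3-2\epsilon.\tag{5.1}$$

*Upper bound for jumps.* Put $d=\lceil w\sqrt n\rceil$, so that $w^2\ll d\ll n$. Let $N^*$ count the jumps of $U(\lambda)$ in the sample, together with those of $U(\lambda/2)$ within distance $d$ of its ends. With probability tending to one, both end intervals are resetting, and then $N_n\le N^*$ by Lemma 2.2(ii). Under (1.3), Theorem 3.3 gives

$$EN^*\le n\nu(\lambda)+2d\,\nu(\lambda/2)=(\pi^2/3+o(1))\,n/w^2.$$

The nonnegative variable $w^2N^*/n$ also satisfies the lower bound (5.1) for every $\epsilon$. It therefore converges in probability to $\pi^2/3$, and so does $w^2N_n/n$. ∎

**Corollary 5.2.** *Let $\xi$ be atomless with finite variance $\sigma^2$, and assume (1.3).*

*(i) If $k\to\infty$ and $k/n\to0$, then $\hat\lambda^{(n-k)}\sqrt{k/n}\to\pi\sigma/\sqrt{12}$ in probability.*

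*(ii) If $\lambda\to\infty$ and $\lambda^2/n\to0$, the proportion of regions of $u(\lambda)$ that are steps tends in probability to $2/3-1/\pi^2$.*

*Proof.* We have $\hat\lambda^{(n-k)}>\lambda$ if and only if $N_n(\lambda)\ge k$. For (i), apply Theorem 5.1 at $\lambda=(1\pm\epsilon)\pi\sigma\sqrt{n/(12k)}$. For (ii), a nonconstant solution has $N_n+1$ regions, of which $N_n-1-M_n$ are steps. ∎

## 6. Heavy-Tailed Noise.

In this section $\xi$ is symmetric, and $P(|\xi|>x)$ is regularly varying of index $-\alpha$, where $0<\alpha<2$. Put

$$p=P(|\xi|>w),\qquad K_\alpha=\frac{\Gamma(\alpha)\Gamma(1-\alpha/2)}{\Gamma(\alpha/2)}.$$

As $w\to\infty$, the processes $s\mapsto S^0_{\lfloor s/p\rfloor}/w$ converge in law, in the Skorokhod $J_1$ topology, to a symmetric $\alpha$-stable process $X$. Its jumps of modulus greater than one have rate one.

We use the following known formulas [12, 11]. Consider the strictly stable process with

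$$Ee^{i\theta X_1}=\exp\big(-|\theta|^\alpha e^{-i\pi\alpha(\rho-1/2)\operatorname{sgn}\theta}\big),$$

where $\hat\rho=1-\rho$ and $0<\alpha\rho,\alpha\hat\rho<1$. For $\alpha=1$ this covers Cauchy processes with drift. Its jumps of modulus greater than one have rate

$$\Pi=\Gamma(\alpha)(\sin\pi\alpha\rho+\sin\pi\alpha\hat\rho)/\pi.$$

Started at $x\in(0,1)$, its probability of leaving $(0,1)$ upward and its mean exit time are

$$h(x)=\frac{\Gamma(\alpha)}{\Gamma(\alpha\rho)\Gamma(\alpha\hat\rho)}\int_0^xy^{\alpha\hat\rho-1}(1-y)^{\alpha\rho-1}dy,\qquad e(x)=\frac{x^{\alpha\hat\rho}(1-x)^{\alpha\rho}}{\Gamma(1+\alpha)}.\tag{6.1}$$

**Lemma 6.1.** *Suppose that $w\to\infty$, $v/w\to0$ and $|v|/(wp)\to t\in[0,\infty]$. If $t=\infty$ or $\alpha=1$, then $\Phi(v)/p\to1/2$. If $t=0$, then $\Phi(v)/p\to K_\alpha/2$.*

*Proof.* By symmetry, take $v\ge0$. Each of $\tau_\pm$ is dominated by a geometric variable with success probability $P(\xi>w+v)\sim p/2$. Thus $p\tau_\pm$ are uniformly integrable, and $\limsup pE\tau_\pm\le2$.

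*Case (i). $t=\infty$.* Realize the convergence to $X$ almost surely. The rescaled drift tends to infinity, so $p\tau_+\to0$. On a bounded time interval, a fall of size one against this drift must take a vanishing amount of time. It therefore corresponds to a jump of $X$ of size at most $-1$. The first such jump has mean time $2$, so Fatou's lemma gives $\liminf pE\tau_-\ge2$. Now use (2.3).

*Case (ii). $t=0$, or $\alpha=1$ and $t<\infty$.* The limit $X_s+ts$ is strictly stable. The passage times of its reflections at the running infimum and supremum are almost surely continuous in the level at all but countably many fixed levels. By scaling, this holds at every fixed level. Hence $pE\tau_\pm$ converge to the corresponding mean passage times to $1$.

We compute these in the normalization of (6.1). Let $Y$ be the process reflected at its infimum. Let $Y^x$ start at $x$, follow the increments of the stable process, and return to $x$ whenever it becomes negative. Then $Y\le Y^x\le Y+x$. By Wald's identity, the mean passage time of $Y^x$ to $1$ is $e(x)/h(x)$. Letting $x\to0$ and using scaling, we find that the mean passage time of $Y$ is

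$$\hat\rho\,\Gamma(\alpha\rho)\Gamma(\alpha\hat\rho)/\Gamma(\alpha)^2.$$

For the other reflection, the first factor is $\rho$. After rescaling time by $\Pi$, (2.3) gives

$$\frac{\Phi(v)}p\to\frac{\Gamma(\alpha)^2}{\Pi\,\Gamma(\alpha\rho)\Gamma(\alpha\hat\rho)}.$$

By the reflection formula for $\Gamma$, this equals $K_\alpha/2$ when $\rho=1/2$. When $\alpha=1$, it equals $1/2$ for every $\rho$. ∎

**Theorem 6.2.** *Let $\xi$ be symmetric and atomless, with a regularly varying tail of index $-\alpha$, where $0<\alpha<2$. Put $p=P(|\xi|>2\lambda)$. As $\lambda\to\infty$, we have $m(\lambda)=O(p)$ and*

$$\nu(\lambda)\sim\begin{cases}K_\alpha\,p\log(1/p),&0<\alpha<1,\\[2pt]p\log(1/p),&1\le\alpha<2.\end{cases}$$

*Proof.* Truncation at $w$, Kolmogorov's inequality and Karamata's theorem give

$$P\Big(\max_{l\le\ell}|S^0_l|\ge w/4\Big)\le\ell p+\frac{16\ell}{w^2}E[\xi^2;|\xi|\le w]\le C\ell p.\tag{6.2}$$

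For a small constant $c$, a window of length $\lfloor c/p\rfloor$ thus has $E\kappa_I\le1$. By (2.6), $m(\lambda)\le Cp$. The bound on level crossings in Lemma 2.5 then gives $\Phi\le m(\lambda)\le Cp$.

Inequality (6.2) also gives $P(R_\ell>w)\le C\ell p$. In the other direction, $R_\ell\le w$ forces $|\xi_k-\xi_1|\le2w$ for all $k\le\ell$. Symmetry and regular variation therefore give $P(R_\ell\le w)\le(1-cp)^{\ell-1}$. Inserting these estimates into (2.5), we obtain

$$\nu(\lambda)=2\sum_{\ell\le1/p}\frac{E\Phi(\bar\xi_\ell)}\ell+O(p)=2\log\frac1p\int_0^1E\Phi\big(\bar\xi_{\lfloor p^{-\gamma}\rfloor}\big)\,d\gamma+O(p).$$

Fix $\gamma\in(0,1)$ and put $\ell=\lfloor p^{-\gamma}\rfloor$. The stable limit theorem and $w=p^{-1/\alpha+o(1)}$ give, in probability,

$$\frac{\bar\xi_\ell}w\to0,\qquad\frac{|\bar\xi_\ell|}{wp}=p^{(1-\gamma)(1/\alpha-1)+o(1)}.$$

The last quantity tends to $0$ for $\alpha<1$ and to $\infty$ for $\alpha>1$. For $\alpha=1$, Lemma 6.1 gives the same limit for every $t\in[0,\infty]$. Hence $2\Phi(\bar\xi_\ell)/p$ tends in probability to $K_\alpha$ for $\alpha<1$, and to $1$ otherwise. Bounded convergence completes the proof. ∎

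The proof also explains the transition. The logarithm comes from short steps. For $\alpha>1$ their levels are far from zero on the scale $wp$, where crossings are caused by single outliers. For $\alpha<1$ their levels are close to zero on that scale.

## 7. Future Directions.

### 7.1. Nonconstant Signals.

Lemma 2.1 holds for arbitrary data, but our asymptotic results concern pure noise. For a noisy ramp, the drift of the walks defining $A$ and $B$ varies linearly in time. It would be useful to know how the constants of §5 change with the slope.

### 7.2. Borderline Tails and Fluctuations.

We have not determined the tail of $\nu$ for asymmetric noise of infinite variance, or for infinite variance at $\alpha=2$. In the latter case, the mechanisms of Theorems 3.3 and 6.2 may contribute at the same order. The fluctuations of $\hat\lambda^{(n-k)}$ about $\pi\sigma\sqrt{n/(12k)}$ also remain to be found.
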